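\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,algorithm,algpseudocode,float}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\e}{\varepsilon}
\newcommand{\Nor}{\mathcal N}
\newcommand{\A}{\mathcal A}
\newcommand{\tF}{\tilde F}
\newcommand{\proc}[1]{\textnormal{\textsc{#1}}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Noisy Optimization: Every Algorithm Can Be Made Comparison-Based, Without Knowing the Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In noisy black-box optimization, an algorithm may receive fitness values, or only the outcomes of comparisons. Cauwet and Teytaud showed that comparisons lose nothing in rate when the function is quadratic and the noise is known to be Gaussian. We show that this holds in great generality. Any adaptive algorithm using $N$ evaluations with Gaussian noise can be simulated, to any fixed accuracy in total variation, from $O(N)$ noisy pairwise comparisons. The simulated objective is an increasing affine image of the true one, which is all that comparisons can identify. The simulator does not know the noise law, which may be any law with a density of bounded variation. The objective need only be bounded and H\"older on a convex domain, with two known points whose values are a fixed distance apart. The overhead has no logarithmic factor and does not depend on the dimension. Under these conditions, every fixed-confidence query bound for noisy evaluations is also a query bound for noisy comparisons.
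\end{abstract}

\section{The noisy optimization problem with comparisons}\label{sec:intro}

A player, a user or a simulator can often tell which of two candidates did better, while being unable to score either of them. The usual model is an objective function $F$ on a convex set $X\subset\R^d$, with noisy fitness values $F(x)+\xi$, the noise $\xi$ being drawn afresh each time. A \emph{value-based} algorithm sees these numbers. A \emph{comparison-based} algorithm submits two points $x,y$ and receives a bit $\proc{Comp}(x,y)$, equal to $1$ when $x$ has the smaller noisy fitness. Independently of the past,
\begin{equation}\label{eq:oracle}
\P(\proc{Comp}(x,y)=1)=\sigma(F(y)-F(x)),
\end{equation}
where $\sigma(t)=\P(\xi-\xi'<t)$ is called the \emph{link}. We take Eq.~\ref{eq:oracle} as the definition of the oracle, so $\sigma$ need not come from additive noise. If $\hat x_N$ is the answer given after $N$ oracle calls, the simple regret is $SR_N=\E F(\hat x_N)-\inf F$.

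Much is known about value-based algorithms. The optimal simple regret has order $d^2/N$ on strongly convex quadratics (Shamir~\cite{shamir}). It has order $N^{-(\beta-1)/\beta}$ on strongly convex functions of smoothness $\beta\ge2$ (Polyak and Tsybakov~\cite{pt}; see also \cite{fabian,apt,acpt}). Rates are also known for non-convex problems \cite{acpt,wbs}.

Comparison-based algorithms have mostly been studied one class of functions at a time. Jamieson \textit{et al.}~\cite{jnr} obtained a regret of about $N^{-1/2}$ under strong convexity, assuming only a lower bound on the probability of a correct comparison. Cauwet and Teytaud~\cite{ct} reached $O(1/N)$ on quadratics, and so showed that this rate does not require fitness values. Their method converts frequencies of wins into differences of values by inverting $\sigma$, so the shape of the noise must be known. They asked about non-Gaussian noise, and about a rate $N^{-2/3}$ for smooth non-quadratic functions.

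When the link is known, comparisons can be turned into values in other ways too. Ailon \textit{et al.}~\cite{akj} reduce dueling bandits to ordinary bandits for a linear link. Chayti \textit{et al.}~\cite{ces} estimate $F(y)-F(x)$ without bias for known links with a suitably analytic inverse. When the link is unknown, the available methods \cite{kumagai,skm,csx} are gradient methods that compare nearby points. In particular, Chen \textit{et al.}~\cite{csx} determine the cost of estimating $\sigma'(0)\nabla F$. To our knowledge, no earlier result converts an arbitrary value-based algorithm without knowing the link.

We give such a conversion. It uses two known parameters $\Lambda\ge1$ and $L\ge2$, and the following assumptions.
\begin{itemize}
\item[(H1)] $\sigma$ is nondecreasing and $\sigma(-t)=1-\sigma(t)$. On $[-1/\Lambda,1/\Lambda]$ it has a $\Lambda$-Lipschitz derivative, and $1/\Lambda\le\sigma'(0)\le\Lambda$.
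\item[(H2)] $\sup F-\inf F\le\Lambda$, and for all $x,y\in X$ and $t,t'\in[0,1]$,
\[|F(x+t(y-x))-F(x+t'(y-x))|\le L|t-t'|^{1/\Lambda}.\]
\item[(H3)] Two points $x^-,x^+\in X$ with $F(x^+)-F(x^-)\ge1/\Lambda$ are given.
\end{itemize}
If the noise has a density $g$ of bounded variation, then $\sigma'(t)=\int g(v+t)g(v)\,dv$ is Lipschitz and positive at $0$, so (H1) holds for some $\Lambda$. This covers Gaussian, Cauchy, Laplace, exponential and uniform noise, as well as the Bradley--Terry model. Away from $0$ the link may be flat, so that comparisons between very different points may be deterministic. The points in (H3) need not be close to an optimum.

Our main result, Theorem~\ref{th:main}, says that $C(N+\log^8L)$ comparisons suffice to answer any $N$ adaptive queries almost exactly as the oracle
\begin{equation}\label{eq:ideal}
x\longmapsto\Nor(\tF(x),1),\qquad \tF=\alpha\,(F-F(x^-)),
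\end{equation}
would. Here $\Nor(a,1)$ is a Gaussian variable of mean $a$ and variance $1$, and $\alpha$ is a fixed number within $1\%$ of $\sigma'(0)$. The constant $C$ depends only on $\Lambda$ and on the desired accuracy. In the other direction, two Gaussian evaluations produce a comparison whose link satisfies (H1) for some $\Lambda$. Thus upper bounds pass from values to comparisons, and so do lower bounds.

Section~\ref{sec:proc} explains the idea and introduces two elementary procedures. Section~\ref{sec:ruler} treats points whose values lie roughly between those of two given points. Section~\ref{sec:general} removes this restriction and proves the main theorem. Section~\ref{sec:rates} derives convergence rates.

\section{Comparison procedures}\label{sec:proc}

An algorithm making $N$ queries can detect a bias of order $N^{-1/2}$, so this is the precision we must reach with $O(N)$ comparisons. Learning $\sigma$ and inverting it is not promising: the usual nonparametric rate for a function with a Lipschitz derivative is only $N^{-2/5}$.

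We never estimate $\sigma$. We compose it with a known smooth step function, and regard the result as the distribution function of a random jump length. The law of the jump is unknown, but it is the same wherever the jump starts, so its mean can serve as a unit. This gives a linear equation for the values of $F$ along a segment, whose coefficients can be estimated without bias. The equation is well conditioned, because it is the Poisson equation of a rapidly mixing Markov chain. Its solution is a \emph{ruler}, against which any new point can be measured with a few comparisons.

From now on (H1)--(H3) hold and an integer $k\ge1$ is fixed. In Sections~\ref{sec:proc} and~\ref{sec:ruler}, the letters $C,c$ and the symbol $O(\cdot)$ stand for positive constants depending only on $\Lambda$ and $k$. They may change from line to line.

\paragraph{Levels.} Put $\theta=10^{-4}\Lambda^{-3}$, $R=\Lambda^2/\theta$, and
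\[
u(x)=\frac{\sigma'(0)}{\theta}\,(F(x)-F(x^-)),\qquad
s(t)=\frac1\theta\Big(\sigma\Big(\frac{\theta t}{\sigma'(0)}\Big)-\frac12\Big).
\]
We call $u(x)$ the \emph{level} of $x$. Two levels differ by at most $R$. Moreover $u(x^-)=0$ and $u(x^+)\ge100$. The function $s$ is odd and nondecreasing, with $s'(0)=1$. On $[-100,100]$ its derivative is $10^{-4}$-Lipschitz, so
\begin{equation}\label{eq:slope}
0.99\le s'\le1.01\quad\text{on }[-100,100].
\end{equation}
The bounded variable $S(x,y)=(\proc{Comp}(x,y)-\frac12)/\theta$ has mean $s(u(y)-u(x))$.

\paragraph{The jump.} Fix a $C^\infty$ function $H$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[7,\infty)$, with $H'>0$ on $(1,7)$ and $\int v\,dH(v)=4$. Then $\Psi=H\circ s$ is the distribution function of a random variable $Z$. By Eq.~\ref{eq:slope},
\begin{equation}\label{eq:jump}
Z\in[0.99,7.1],\quad \Psi'\le C,\quad \Psi'\text{ is $C$-Lipschitz},\quad \Psi'\ge c\text{ on }[1.5,6.5].
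\end{equation}
Its mean $\kappa=\int s^{-1}(v)\,dH(v)$ lies in $[4/1.01,\,4/0.99]$. The factor in Eq.~\ref{eq:ideal} is defined by
\[\alpha=4\sigma'(0)/\kappa,\qquad\text{so that}\qquad \tF=4\theta u/\kappa .\]
It depends only on $\sigma$ and $\Lambda$.

Call a procedure \emph{cheap} if the number $T$ of comparisons it makes satisfies $\E T^{2k+2}\le C$, whatever its input.

\begin{lemma}\label{lem:step}
For $r\in\{0,9\}$ there is a cheap procedure $\proc{Step}_r(x,y)$ with values in $\{-\frac12,\frac32\}$ and mean $H(s(u(y)-u(x))-r)$.
\end{lemma}

\begin{proof}
We use the Bernoulli factory of Holtz, Nazarov and Peres \cite[Theorem~8]{hnp}. Let $\gamma>0$ be a non-integer and let $\varphi:[0,1]\to(0,1)$ be of class $C^\gamma$. Their theorem gives an algorithm which tosses a coin of unknown bias $v$ a random number $T$ of times, and outputs a coin of bias exactly $\varphi(v)$. It satisfies $\P(T>n)\le C_{\varphi,\gamma}\,n^{-\gamma/2}$, uniformly in $v$.

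Apply this to the coin $\proc{Comp}(x,y)$, with $\gamma=4k+\frac92$ and the known function $\varphi(v)=\frac14+\frac12H((v-\frac12)/\theta-r)$. Return twice the output minus $\frac12$.
\end{proof}

The next procedure turns bounded noise into Gaussian noise. It combines rejection sampling, used for a similar conversion in \cite{bbh}, with the Poisson exponentiation of coins used in \cite{dhkn}.

\begin{lemma}\label{lem:gauss}
Let $W$ be a cheap procedure with values in $[-B,B]$ and unknown mean $w$, where $B\le C$ is a known integer. There is a cheap procedure $\proc{Gauss}(W)$ whose output has exactly the law $\Nor(w,1)$.
\end{lemma}

\begin{proof}
Suppose first that $B=1$. Draw $y$ with density proportional to $e^{-y^2/2+|y|}$. Draw a Poisson number, of mean $2|y|$, of fresh copies of $W$. For each copy, toss a coin showing heads with probability $(1-\sign(y)W)/2$. Output $y$ if no heads appear, and start again otherwise.

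A given $y$ is accepted with probability $e^{-|y|+yw}$, so the output has density proportional to $e^{-y^2/2+yw}$, as required. Each round accepts with probability at least an absolute constant. Hence every moment of the total number $\nu$ of copies is bounded uniformly in $w$. The cost $T_i$ of copy $i$ is independent of the event $\{\nu\ge i\}$, so Minkowski's inequality gives
\[\Big\|\sum_{i\le\nu}T_i\Big\|_{L^{2k+2}}\le C\sum_{i\ge1}\P(\nu\ge i)^{1/(2k+2)}\le C.\]
For general $B$, apply this $B^2$ times to $W/B$, add the results and divide by $B$.
\end{proof}

\section{Points within a given range}\label{sec:ruler}

In this section $z^-,z^+\in X$ satisfy $u(z^-)\le0$ and $u(z^+)\ge100$. The integer $m$ is at least $\log^2L$ and larger than a suitable constant. We spend about $m^4$ comparisons to reach a precision $m^{-2}$.

\subsection{Placing the marks}

Alg.~\ref{alg:marks} finds points $z_0,\dots,z_n$, the \emph{marks}, with roughly evenly spaced levels. Each occurrence of $\hat s(x,y)$ is the mean of $\lceil m^{5/2}\rceil$ fresh copies of $S(x,y)$.

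\begin{algorithm}[H]
\begin{algorithmic}
\State $z_0\gets z^-$, $n\gets0$
\While{$n<Rm$ and $\hat s(z_n,z^+)\ge5/m$}
 \State $y\gets z_n$, $y'\gets z^+$
 \For{$i=1$ to $\lceil\Lambda\log_2(10\Lambda Lm/\theta)\rceil$}
  \State $y''\gets(y+y')/2$
  \State \textbf{if} $\hat s(z_n,y'')<2.5/m$ \textbf{then} $y\gets y''$ \textbf{else} $y'\gets y''$
 \EndFor
 \State $z_{n+1}\gets y$, $n\gets n+1$
\EndWhile
\State \Return $z_0,\dots,z_n$
\end{algorithmic}
\caption{$\proc{Marks}(z^-,z^+)$.}\label{alg:marks}
\end{algorithm}

\begin{lemma}\label{lem:marks}
\proc{Marks} makes at most $Cm^4$ comparisons. With probability at least $1-Ce^{-c\sqrt m}$, the levels $b_i=u(z_i)$ satisfy
\begin{equation}\label{eq:grid}
b_0=u(z^-),\qquad \frac2m\le b_{i+1}-b_i\le\frac3m,\qquad u(z^+)-\frac6m\le b_n\le u(z^+).
\end{equation}
\end{lemma}

\begin{proof}
At most $Cm\log(Lm)\le Cm^{3/2}$ means are computed, which gives the cost. By Hoeffding's inequality, with the stated probability each of them is within $0.1/m$ of its expectation. Assume this.

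Throughout the bisection started from $z_i$, we have $s(u(y)-b_i)\le2.6/m$ and $s(u(y')-b_i)\ge2.4/m$. At its end $|u(y)-u(y')|\le0.1/m$, by (H2). Eq.~\ref{eq:slope} then gives the spacing. A bisection starts only if $s(u(z^+)-b_i)\ge4.9/m$, so $b_{i+1}\le u(z^+)$. It follows that $n\le Rm/2$. The loop therefore ends through its second condition, and $s(u(z^+)-b_n)\le5.1/m$.
\end{proof}

\subsection{A linear equation for the levels}

Assume Eq.~\ref{eq:grid}. Then $b_n-b_0\ge99$ and $33m\le n\le Cm$. Vectors are indexed by $0,\dots,n$, and $\one$ is the all-ones vector. We write $\|\cdot\|$ for the Euclidean norm and for the associated matrix norm. Define
\[(Dv)_j=\tfrac12(v_{j+1}-v_{j-1}),\qquad\text{where }v_{-1}=v_0\text{ and }v_{n+1}=v_n.\]
Then $\|Dv\|\le\|v\|$, and $Dv=0$ exactly when $v$ is constant.

For a level $a$ and a sign $\e=\pm1$, let $G_{a,\e}$ be the distribution function of $a+\e Z$:
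\[G_{a,+1}(b)=\Psi(b-a),\qquad G_{a,-1}(b)=1-\Psi(a-b).\]
By Lemma~\ref{lem:step}, $G_{u(x),\e}(u(z))$ is the mean of the cheap procedure
\[
\proc{Cdf}(x,\e,z)=\begin{cases}\proc{Step}_0(x,z)&\text{if }\e=+1,\\ 1-\proc{Step}_0(z,x)&\text{if }\e=-1.\end{cases}
\]
Call $(a,\e)$ \emph{admissible} if $a+\e[0.99,7.1]\subset[b_0,b_n]$. In that case $G_{a,\e}(b_0)=0$ and $G_{a,\e}(b_n)=1$. We then define a vector $\pi_{a,\e}$ by
\begin{align}
\pi_{a,\e}\cdot v&=v_n-\sum_{j=0}^nG_{a,\e}(b_j)(Dv)_j\label{eq:pi}\\
&=\sum_{j=0}^{n-1}\big(G_{a,\e}(b_{j+1})-G_{a,\e}(b_j)\big)\frac{v_j+v_{j+1}}2,\nonumber
\end{align}
where the second line is a summation by parts. So $\pi_{a,\e}$ is a probability vector, with entries at most $C/m$.

The vector we want to learn is $h_j=(b_j-b_0)/\kappa$. For $v=\kappa h$, the sum in Eq.~\ref{eq:pi} is the trapezoidal rule for
\[\int_{b_0}^{b_n}G_{a,\e}(b)\,db=b_n-\E(a+\e Z)=b_n-a-\e\kappa.\]
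The integrand has a $C$-Lipschitz derivative, so the rule errs by $O(m^{-2})$. Hence, for all admissible pairs,
\begin{equation}\label{eq:key}
\pi_{a,\e}\cdot h-\e=\frac{a-b_0}{\kappa}+O(m^{-2}).
\end{equation}

Set $\e_i=+1$ for $i\le4m$ and $\e_i=-1$ for $i>4m$, and write $\boldsymbol\e=(\e_i)$. Since $b_{4m}-b_0\in[8,12]$, every pair $(b_i,\e_i)$ is admissible. Let $K$ be the Markov matrix with rows $\pi_{b_i,\e_i}$. Eq.~\ref{eq:key} becomes
\begin{equation}\label{eq:poisson}
(I-K)h+\boldsymbol\e=\tau,\qquad\|\tau\|_\infty\le Cm^{-2}.
\end{equation}
The next lemma shows that this equation is stable, uniformly in $m$.

\begin{lemma}\label{lem:stable}
Assume Eq.~\ref{eq:grid}.
\begin{itemize}
\item[(i)] If $\mu\cdot\one=0$, there is a vector $\lambda$ with $\lambda\cdot\one=0$, $\lambda^\top(I-K)=\mu^\top$ and $\|\lambda\|_\infty\le C\|\mu\|_\infty$.
\item[(ii)] If $(I-K)v=\gamma\one+w$ for some $\gamma\in\R$, then $\|Dv\|\le C\|w\|$.
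\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Step 1: A minorization.} Put $y_i=b_i-b_{4m}$. The jump from $i$ goes up if $y_i\le0$, and down otherwise. By Eqs.~\ref{eq:jump} and~\ref{eq:pi},
\[K_{ij}\ge c/m\qquad\text{whenever }\e_i(y_j-y_i)\in[2,6].\]
Every interval of length $1$ in $[y_0,y_n]$ contains at least $m/4$ of the $y_j$. So, from any state, the chain moves by a length in $[2,3]$ in the prescribed direction with probability at least $c$. At most $R$ such moves bring it into $(0,3]$. From there, each state with $y_j\in[-3,-2]$ is reached in one step with probability at least $c/m$.

Let $\nu$ be the uniform law on these last states, and let $T=\lceil R\rceil+1$. We have shown that for each $i$ there is $t\le T$ with $K^t(i,\cdot)\ge c\nu$. The matrix $\bar K=(I+K)/2$ satisfies $\bar K^T\ge2^{-T}K^t$ entrywise. Hence $\bar K^T(i,\cdot)\ge c\nu$ for all $i$, with a smaller $c$.

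\step{Step 2: Proof of (i).} By Step 1, $\|\mu^\top\bar K^T\|_1\le(1-c)\|\mu\|_1$ whenever $\mu\cdot\one=0$. So the series $\lambda^\top=\frac12\sum_{t\ge0}\mu^\top\bar K^t$ converges, and $\|\lambda\|_1\le C\|\mu\|_1\le Cm\|\mu\|_\infty$. The vector $\lambda$ has zero sum and satisfies $\lambda^\top=\mu^\top+\lambda^\top K$. Since the entries of $K$ are at most $C/m$, this identity gives the bound on $\|\lambda\|_\infty$.

\step{Step 3: Proof of (ii).} Take for $\mu$ the difference of rows $i$ and $i'$ of $K$. By (i),
\[|(Kv)_i-(Kv)_{i'}|=|\lambda\cdot w|\le Cm^{-1/2}\|w\|.\]
Thus $\|DKv\|\le C\|w\|$. We conclude with $Dv=DKv+Dw$.
\end{proof}

\subsection{Building and reading the ruler}

In Alg.~\ref{alg:ruler}, \proc{Ruler} solves an empirical version of Eq.~\ref{eq:poisson}. Then \proc{Read} estimates the left-hand side of Eq.~\ref{eq:key}, up to an additive constant, using a random mark. The variable $U$ selects an admissible direction, in expectation. All calls use fresh randomness.

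\begin{algorithm}[H]
\begin{algorithmic}
\Procedure{Ruler}{$z^-,z^+$}
 \State $z_0,\dots,z_n\gets\proc{Marks}(z^-,z^+)$
 \State $\hat G_{ij}\gets$ mean of $m^2$ calls to $\proc{Cdf}(z_i,\e_i,z_j)$, for $0\le i,j\le n$
 \State Define the matrix $\hat K$ by $\hat Kv=v_n\one-\hat GDv$
 \State Solve $(I-\hat K)\hat h+\boldsymbol\e=\gamma\one$, $\hat h_0=0$, for $(\hat h,\gamma)\in\R^{n+1}\times\R$
 \State \textbf{if} the system is singular or $\|D\hat h\|_1>R$ \textbf{then} $\hat h\gets0$
 \State \Return the marks and $\hat h$
\EndProcedure
\Procedure{Position}{$x$}
 \For{$\e\in\{+1,-1\}$}
  \State Pick each index $j$ with probability $|(D\hat h)_j|/R$, and none otherwise
  \State $V_\e\gets-\e-R\sign((D\hat h)_j)\,\proc{Cdf}(x,\e,z_j)$, or $V_\e\gets-\e$ if none
 \EndFor
 \State $U\gets\proc{Step}_9(z_0,x)$
 \State \Return $(1-U)V_{+1}+UV_{-1}$
\EndProcedure
\Procedure{Read}{$x$}
 \State \Return $4\theta\,(\proc{Position}(x)-\proc{Position}(x^-))$
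\EndProcedure
\end{algorithmic}
\caption{The ruler.}\label{alg:ruler}
\end{algorithm}

\proc{Ruler} makes at most $Cm^4$ calls to \proc{Cdf}. For any ruler and any $x$, $\proc{Read}(x)$ is cheap, and its absolute value is at most $8\theta(2+3R)\le B:=\lceil25\Lambda^2\rceil$. Its \emph{bias}
\[\Delta(x)=\E\big(\proc{Read}(x)\mid\text{ruler}\big)-\tF(x)\]
therefore always satisfies $|\Delta(x)|\le2B$. We say that $x$ is \emph{in range} if
\[u(z^-)-0.9\le u(x)\le u(z^+)+0.9.\]

\begin{theorem}\label{th:ruler}
There is an event ``the ruler is good'', of probability at least $1-Ce^{-c\sqrt m}$, and there is a constant $c_0>0$, such that for every $x$ in range
\[\E\Big[\exp\big(c_0m^4\Delta(x)^2\big)\,\mathbf 1_{\mathrm{good}}\Big]\le2.\]
\end{theorem}

\begin{proof}
\textbf{Step 1: The good event.} Condition on marks satisfying Eq.~\ref{eq:grid}. Put $\Xi_{ij}=\hat G_{ij}-G_{b_i,\e_i}(b_j)$, so that $\hat K=K-\Xi D$. The entries of $\Xi$ are independent and centered. Each is a mean of $m^2$ independent variables with a range of length $2$. For fixed nonzero vectors $v,v'$, Hoeffding's inequality gives
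\begin{equation}\label{eq:hoeff}
\P\big(|v^\top\Xi v'|>t\,\|v\|\,\|v'\|/m\big)\le2e^{-t^2/2}.
\end{equation}
The unit sphere has a $\frac14$-net of size at most $9^{n+1}$, and $\|\Xi\|$ is at most twice the maximum of $|v^\top\Xi v'|$ over pairs in this net. So $\|\Xi\|\le Cm^{-1/2}$ with probability at least $1-e^{-m}$. The ruler is called good when this bound and Eq.~\ref{eq:grid} both hold. Assume that it is good.

\step{Step 2: The linear system.} The system is square. A solution $(v,\gamma)$ of the homogeneous system satisfies $(I-K)v=\gamma\one-\Xi Dv$. Lemma~\ref{lem:stable}(ii) gives $\|Dv\|\le Cm^{-1/2}\|Dv\|$, so $Dv=0$ since $m$ is large. Then $v=0$ and $\gamma=0$. The system is therefore nonsingular.

Let $(\hat h,\gamma)$ be its solution and let $g=\hat h-h$. Subtracting Eq.~\ref{eq:poisson} gives
\begin{equation}\label{eq:error}
(I-K)g=\gamma\one-\tau-\Xi Dh-\Xi Dg.
\end{equation}
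We have $\|\tau\|\le Cm^{-3/2}$ and $\|Dh\|\le Cm^{-1/2}$. By Lemma~\ref{lem:stable}(ii),
\[\|Dg\|\le Cm^{-1}+Cm^{-1/2}\|Dg\|,\qquad\text{hence}\qquad\|Dg\|\le Cm^{-1}.\]
In particular $\|D\hat h\|_1\le R/\kappa+Cm^{-1/2}\le R$, so $\hat h$ is not reset to $0$.

\step{Step 3: The mean of \proc{Position}.} Let $x$ be in range and let $a=u(x)$. The weights $\omega_{-1}=H(s(a-b_0)-9)$ and $\omega_{+1}=1-\omega_{-1}$ are the means of $U$ and $1-U$. If $\omega_{+1}>0$, then $b_0-0.9\le a<b_0+17$. If $\omega_{-1}>0$, then $b_0+9<a\le b_n+0.9+6/m$. So each sign of positive weight is admissible, and $\bar\pi_a=\sum_\e\omega_\e\pi_{a,\e}$ is a probability vector with entries at most $C/m$. By Eqs.~\ref{eq:pi} and~\ref{eq:key},
\begin{align*}
\E\big(\proc{Position}(x)\mid\text{ruler}\big)&=\sum_\e\omega_\e\big(\pi_{a,\e}\cdot\hat h-\hat h_n-\e\big)\\
&=\frac{a-b_0}\kappa-\hat h_n+\bar\pi_a\cdot g+O(m^{-2}).
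\end{align*}
The point $x^-$ is in range and has level $0$. Subtracting the same formula for $x^-$ yields
\[\Delta(x)=4\theta\,(\bar\pi_a-\bar\pi_0)\cdot g+O(m^{-2}).\]

\step{Step 4: The bias.} Apply Lemma~\ref{lem:stable}(i) to $\mu=\bar\pi_a-\bar\pi_0$. The resulting vector $\lambda$ is determined by $x$ and the marks, and $\|\lambda\|\le Cm^{-1/2}$. By Eq.~\ref{eq:error},
\[\mu\cdot g=-\lambda\cdot\tau-\lambda^\top\Xi Dh-\lambda^\top\Xi Dg.\]
The first term is $O(m^{-1/2}m^{-3/2})$ and the third is $O(m^{-1/2}m^{-1/2}m^{-1})$. On the good event, therefore,
\[m^2|\Delta(x)|\le C+m^2|\lambda^\top\Xi Dh|.\]
Given the marks, $\lambda$ and $Dh$ are fixed, with $\|\lambda\|\,\|Dh\|\le C/m$. So Eq.~\ref{eq:hoeff} shows that $m^2|\lambda^\top\Xi Dh|$ exceeds $Ct$ with conditional probability at most $2e^{-t^2/2}$. Integrating this tail proves the theorem for $c_0$ small enough.
\end{proof}

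\section{General algorithms}\label{sec:general}

An optimization algorithm will find points much better than $x^-$, and these are out of range. We must notice such points and then build a longer ruler. Testing every query with error probability $1/N$ would cost a factor $\log N$. Alg.~\ref{alg:sim} uses a sequential test \proc{Far} instead, which may miss a point with small constant probability. Its occasional audits prevent borderline points from causing long tests again and again. The parameters $m$ and $i_0\le m$, and the budget, are chosen in the proof.

\begin{algorithm}[H]
\begin{algorithmic}
\Procedure{Far}{$x,y$}
 \State With probability $1/m$, declare this call an \emph{audit}
 \For{$i=1$ to $m$}
  \State Draw a copy of $S(x,y)$; let $\bar S_i$ be the mean of the first $i$ copies
  \State \textbf{if} not an audit, $i\ge i_0$ and $\bar S_i<0.7$ \textbf{then} \Return false
 \EndFor
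 \State \Return true if $\bar S_m>0.3$, and false otherwise
\EndProcedure
\Procedure{Simulate}{$\A$}
 \State $z^-\gets x^-$, $z^+\gets x^+$, build $\proc{Ruler}(z^-,z^+)$
 \For{$t=1$ to $N$}
  \State Receive the query $x_t$ from $\A$
  \State \textbf{if} $\proc{Far}(x_t,z^-)$ \textbf{then} $z^-\gets x_t$, build a new $\proc{Ruler}(z^-,z^+)$
  \State \textbf{if} $\proc{Far}(z^+,x_t)$ \textbf{then} $z^+\gets x_t$, build a new $\proc{Ruler}(z^-,z^+)$
  \State Send $Y_t=\proc{Gauss}(\proc{Read}(x_t))$ to $\A$, using the latest ruler
 \EndFor
 \State \Return the output of $\A$
\EndProcedure
\end{algorithmic}
\caption{Running a value-based algorithm $\A$ on comparisons. If the budget of comparisons runs out, all remaining queries are answered by $0$.}\label{alg:sim}
\end{algorithm}

A \emph{run} of $\A$ consists of its internal randomness, its queries, the answers and its output.

\begin{theorem}\label{th:main}
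Let $\Lambda\ge1$, $p>1$, $\eta\in(0,1]$, and let $k\ge1$ be an integer. There is a constant $C=C(\Lambda,p,\eta,k)$ with the following property. For all $N\ge1$ and $L\ge2$, the parameters of \proc{Simulate} can be chosen, as functions of $\Lambda,p,\eta,k,N,L$ alone, so that it makes at most
\[C\,(N+\log^8L)\]
comparisons and satisfies
\begin{equation}\label{eq:main}
\E_{\mathrm{sim}}\,\ell\ \le\ (1+\eta)\,\big(\E_{\mathrm{val}}\,\ell^{\,p}\big)^{1/p}+\eta N^{-k}.
\end{equation}
This holds for all $\sigma$ and $F$ satisfying (H1)--(H3), every randomized adaptive algorithm $\A$ making $N$ queries in $X$, and every $[0,1]$-valued measurable function $\ell$ of the run. Here $\E_{\mathrm{sim}}$ refers to the run inside \proc{Simulate}, and $\E_{\mathrm{val}}$ to the run against the value oracle of Eq.~\ref{eq:ideal}.

In particular, for $p=1+\eta$, the laws of the two runs are within $3\eta$ in total variation.
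\end{theorem}

\begin{proof}
Constants may now also depend on $p$ and $\eta$. Put
\[q=\frac p{p-1},\quad J=\lceil10R\rceil,\quad\rho=8q^2B^2,\quad\omega=\frac{\log(1+\eta)}J,\quad\delta=e^{-\rho}(1-e^{-\omega}).\]
The constant $i_0$ is fixed in Step 1. We then take $m=\lceil C_1(N^{1/4}+\log^2L)\rceil$, where $C_1$ is a sufficiently large constant. In Steps 1 to 5 the simulator runs with no limit on its budget.

\step{Step 1: The test.} Call $u(y)-u(x)$ the \emph{gap} of $\proc{Far}(x,y)$. Hoeffding's inequality and Eq.~\ref{eq:slope} give the following facts.
\begin{itemize}
\item[(a)] If the gap is at least $0.9$, the answer is false with probability at most $\sum_{i\ge i_0}e^{-ci}$. We choose $i_0$ so that this is at most $\delta$.
\item[(b)] If the gap is at most $0.1$, the answer is true with probability at most $e^{-cm}$. We call this a \emph{false alarm}.
\item[(c)] If the gap is at most $0.5$ and the call is not an audit, it uses more than $i\ge i_0$ comparisons with probability at most $e^{-ci}$. Such a call is cheap.
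\item[(d)] If the gap exceeds $0.5$, the answer is true with probability at least $1/(2m)$, because of the audits.
\end{itemize}
Let $\mathcal S_0$ be the event that no false alarm occurs. On $\mathcal S_0$, each true answer lowers $u(z^-)$ or raises $u(z^+)$ by at least $0.1$. There are then at most $J$ true answers, and every ruler is built from points meeting the conditions of Section~\ref{sec:ruler}. Let $\mathcal S$ be the event that $\mathcal S_0$ holds and all rulers are good. Since $N\le m^4$, (b) and Theorem~\ref{th:ruler} give $\P(\mathcal S^c)\le Ce^{-c\sqrt m}$.

\step{Step 2: The number of comparisons.} On $\mathcal S_0$, the calls to \proc{Marks} cost at most $Cm^4$. The other comparisons fall into three groups.

The first group consists of the calls to \proc{Cdf} made by \proc{Ruler}, the calls to \proc{Gauss}, and the tests described in (c). On $\mathcal S_0$ there are at most $M=\lceil Cm^4\rceil$ of them. Let $T_1,\dots,T_M$ be the costs of the first $M$, padded with zeros. Given the past, each $T_i$ has a moment of order $2k+2$ at most $C$. By Burkholder's inequality, the martingale $\sum_i(T_i-\E(T_i\mid\text{past}))$ has a moment of order $2k+2$ at most $CM^{k+1}$. So $\sum_iT_i\le CM$, except with probability $CM^{-k-1}$.

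The second group consists of the audits. Their number is binomial with mean $2N/m\le2m^3$. It is at most $4m^3$, except with probability $e^{-cm}$, and each audit costs $m$.

The third group consists of the tests with gap above $0.5$. By (d), the probability that $m^2$ such tests occur, with at most $J$ true answers among the first $m^2$, is at most $e^{-cm}$. Outside this event and on $\mathcal S_0$, this group costs at most $m^3$.

We set the budget to $Cm^4$, with $C$ large enough to cover all these costs. The probability that $\mathcal S$ fails or that the budget is exceeded is then at most $Cm^{-4k-4}$. This is at most $\eta N^{-k}$ when $C_1$ is large.

\step{Step 3: A change of measure.} Record the run of $\A$, the outcomes of the tests, and the rulers together with their matrices $\hat G$. The comparisons made inside \proc{Gauss} are not recorded. Let $\P$ be the law of this record, and let $\Delta_t$ be the bias of the latest ruler at $x_t$. By Lemma~\ref{lem:gauss}, given the earlier record, $Y_t$ has law $\Nor(\tF(x_t)+\Delta_t,1)$.

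Define $\Q$ by replacing this conditional law with $\Nor(\tF(x_t),1)$, leaving all other conditional laws unchanged. Under $\Q$, the run of $\A$ is a run against the value oracle. With $\zeta_t=Y_t-\tF(x_t)$,
\[\Gamma=\frac{d\P}{d\Q}=\exp\Big(\sum_t\Delta_t\zeta_t-\frac12\sum_t\Delta_t^2\Big).\]
Under $\Q$, the variable $\exp(2q\sum_t\Delta_t\zeta_t-2q^2\sum_t\Delta_t^2)$ has mean $1$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:cs}
\big(\E_\Q[\Gamma^q\,\mathbf 1_{\mathcal S}]\big)^2\le\E_\Q\Big[\exp\Big(2q^2\sum_t\Delta_t^2\Big)\mathbf 1_{\mathcal S}\Big].
\end{equation}

\step{Step 4: Queries out of range.} Consider a query which is out of range when it is received. Call it \emph{missed} if both of its tests answer false, and \emph{caught} otherwise. By (a), it is missed with conditional probability at most $\delta$. Let $n_{\mathrm{miss}}$ and $n_{\mathrm{catch}}$ count the two kinds of queries. Since $\delta e^\rho+e^{-\omega}=1$, the process $\exp(\rho\,n_{\mathrm{miss}}-\omega\,n_{\mathrm{catch}})$ is a supermartingale under $\Q$. On $\mathcal S_0$ we have $n_{\mathrm{catch}}\le J$, so
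\begin{equation}\label{eq:miss}
\E_\Q\big[e^{\rho\,n_{\mathrm{miss}}}\mathbf 1_{\mathcal S_0}\big]\le e^{\omega J}=1+\eta.
\end{equation}
As $|\Delta_t|\le2B$, the missed queries contribute at most $\rho\,n_{\mathrm{miss}}$ to the exponent in Eq.~\ref{eq:cs}. On $\mathcal S_0$, every other query is in range for the ruler that answers it.

\step{Step 5: Queries in range.} Under $\Q$, the rulers influence neither the run nor the tests. We may thus draw the run first, the tests next, and the rulers last. Condition on the run and the tests, and assume $\mathcal S_0$. The queries and the endpoints are now fixed, and each ruler has the law studied in Section~\ref{sec:ruler}. So Theorem~\ref{th:ruler} applies to each query, although $\A$ is adaptive.

Put $\Delta_t'=0$ if $x_t$ is missed, and $\Delta_t'=\Delta_t$ otherwise. For $C_1$ large, the number $r=2q^2N/(c_0m^4)$ is at most $\log_2(1+\eta)\le1$. Using the convexity of $\exp$ and then the concavity of $v\mapsto v^r$, we get, conditionally,
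\[
\E_\Q\Big[e^{2q^2\sum_t\Delta_t'^2}\mathbf 1_{\mathcal S}\Big]
\le\frac1N\sum_{t=1}^N\E_\Q\Big[\big(e^{c_0m^4\Delta_t'^2}\mathbf 1_{\mathcal S}\big)^r\Big]\le2^r\le1+\eta.
\]
With Eqs.~\ref{eq:cs} and~\ref{eq:miss}, this gives $\E_\Q[\Gamma^q\mathbf 1_{\mathcal S}]\le1+\eta$.

\step{Step 6: End of the proof.} By H\"older's inequality,
\[\E_\P[\ell\,\mathbf 1_{\mathcal S}]=\E_\Q[\ell\,\Gamma\,\mathbf 1_{\mathcal S}]\le(1+\eta)\big(\E_{\mathrm{val}}\,\ell^{\,p}\big)^{1/p}.\]
Adding the probability bounded in Step 2 yields Eq.~\ref{eq:main}. The budget $Cm^4$ has the announced order.

Finally, take $p=1+\eta$ and let $\ell$ be the indicator of an event with probability $v$ under the value oracle. Then $v^{1/p}\le v/p+1-1/p\le v+\eta$. So the event has probability at most $v+3\eta$ in the simulation.
\end{proof}

\begin{remark}
An unknown scale and offset cannot be avoided, since $(F,\sigma)$ and $(aF+b,\sigma(\cdot/a))$ define the same oracle for $a>0$; see also \cite{csx}. Whether comparison probabilities determine $F$ up to an affine map is Fechner's problem in psychophysics \cite{le}. Theorem~\ref{th:main} can be viewed as a finite-sample answer to it. A related parametric rate was obtained by Horowitz~\cite{horowitz}, for an unknown transformation of a linear regression model.
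\end{remark}

\begin{remark}
Some regularity of the noise is necessary. Suppose that $\xi$ is integer-valued, and let $\varphi(t)=t+\sin(2\pi t)/(4\pi)$. This function is increasing and $\varphi(F)+\xi=\varphi(F+\xi)$. So $F$ and $\varphi\circ F$ produce identical comparisons, although they are not affinely related.

The points between the queries are also necessary. On a domain of three points, the values $(0,1,3)$ with link $\sigma$ give the same oracle as the values $(0,1,4)$ with link $\sigma\circ\varphi$. Here $\varphi$ is any odd smooth function with $\varphi'>0$ that maps $1,3,4$ to $1,2,3$.
\end{remark}

\section{Convergence rates}\label{sec:rates}

\noindent\textbf{Arbitrary classes of functions.} The bound in total variation gives the following at once.

\begin{corollary}\label{cor:any}
Let $\mathcal F$ be a class of functions satisfying (H2) and (H3), each with a set of acceptable outputs. Suppose that an algorithm returns an acceptable output for $F$, with probability at least $1-\delta$, from $N$ evaluations of $a(F-F(x^-))$ with standard Gaussian noise. Suppose that this holds for all $F\in\mathcal F$ and $a\in[1/(2\Lambda),2\Lambda]$.

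Then, for any $\eta>0$, a single comparison-based algorithm returns an acceptable output with probability at least $1-\delta-\eta$, for all $F\in\mathcal F$ and all links satisfying (H1). It makes at most $C(\Lambda,\eta)(N+\log^8L)$ comparisons.
\end{corollary}

An acceptable output may be a near-minimizer of a nonsmooth convex function, a global near-minimizer of a multimodal function, or a nearly stationary point. The dependence on the dimension carries over together with the dependence on the precision. Since Theorem~\ref{th:main} holds for each $F$ separately, instance-dependent guarantees such as those of \cite{wbs} carry over too.

\medskip\noindent\textbf{Strongly convex functions.} Here (H3) can be dropped, and Eq.~\ref{eq:main} is strong enough to preserve the expected regret. As in \cite{acpt}, $F$ has \emph{smoothness} $\beta$ if its derivative of order $j$ is $(\beta-j)$-H\"older, where $j$ is the largest integer strictly below $\beta$.

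\begin{corollary}\label{cor:sc}
Let $F:\R^d\to\R$ be $\mu$-strongly convex, with an $M$-Lipschitz gradient and a minimizer $x^*$ in the unit ball. Let the link be unknown and satisfy (H1). With $N$ comparisons one can achieve:
\begin{itemize}
\item[(i)] $SR_N=O(d^2/N)$ if $F$ is quadratic;
\item[(ii)] $SR_N=O(N^{-(\beta-1)/\beta})$ if $F$ has smoothness $\beta\ge2$.
\end{itemize}
The algorithms and the constants depend on $\Lambda,\mu,M$, and in (ii) also on $d$, $\beta$ and the H\"older constant.
\end{corollary}

\begin{proof}
Let $\rho_N$ be $d^2/N$ in case (i) and $N^{-(\beta-1)/\beta}$ in case (ii).

\step{Step 1: The value-based algorithms.} From $N$ evaluations with standard Gaussian noise, a simple regret $O(\rho_N)$ is achieved in \cite{shamir} for quadratics whose coefficients are bounded in norm, and in \cite{apt,acpt} for smoothness $\beta$. These are projected stochastic gradient methods. Their queries and outputs stay in a ball $X$, whose radius depends neither on $N$ nor, in case (i), on $d$. We take $X$ to contain the unit ball. On $X$, (H2) holds with constant parameters, after increasing $\Lambda$ if needed. Increasing $\Lambda$ preserves (H1).

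\step{Step 2: Finding $x^-$ and $x^+$.} Take $x^-=0$ and a unit vector $e$. By strong convexity, one of the two differences $F(\pm e)-F(0)$ is at least $t_0=\min(\mu/2,1/(2\Lambda^2))$. By (H1), $\sigma(t_0)-\sigma(t_0/2)\ge t_0/(4\Lambda)$. Compare each of $\pm e$ with $0$, $N$ times, and let $x^+$ be the one that loses more often. Except with probability $Ce^{-cN}$, we get $F(x^+)-F(0)\ge t_0/2$. So (H3) holds after a further increase of $\Lambda$.

The function $\tF$ is of the same type as $F$, with parameters changed by known bounded factors, and $\tF(0)=0$. By Step 1 and strong convexity, some algorithm $\A$ has $\E_{\mathrm{val}}\|\hat x-x^*\|^2\le C\rho_N$.

\step{Step 3: Three runs.} Apply Theorem~\ref{th:main} with $p=3/2$ and $\eta=k=1$. With Markov's inequality, it gives for all $t>0$
\[\P_{\mathrm{sim}}(\|\hat x-x^*\|^2>t)\le C(\rho_N/t)^{2/3}+1/N.\]
Run $\proc{Simulate}(\A)$ three times independently, and return a member $\bar x$ of the closest pair of outputs. If two outputs are within $\sqrt t$ of $x^*$, then the closest pair contains one of them, and $\|\bar x-x^*\|\le3\sqrt t$. Hence
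\[\P(\|\bar x-x^*\|^2>9t)\le C(\rho_N/t)^{4/3}+C/N^2.\]
Since $X$ is bounded, integrating over $t$ gives $\E\|\bar x-x^*\|^2\le C\rho_N$. Finally $F(\bar x)-F(x^*)\le\frac M2\|\bar x-x^*\|^2$. We have used $O(N)$ comparisons, and dividing $N$ by a constant completes the proof.
\end{proof}

Both rates match the lower bounds for Gaussian evaluations in a bounded domain \cite{shamir,pt}. Case (i) extends the main theorem of \cite{ct} to an unknown noise law, with no condition that the noise dominate the coefficients.\footnote{For the sphere function, Theorem~2 of \cite{ct} states $O(d/N)$. Its proof adds $d$ one-dimensional regrets, each with a budget of order $N/d$, which gives $O(d^2/N)$.} Case (ii) with $\beta=3$ is the rate $N^{-2/3}$ suggested there.

\section{Conclusion}

Under (H1)--(H3), a noisy comparison with an unknown link is worth a constant fraction of a Gaussian evaluation, whatever algorithm consumes it. The fast rate of \cite{ct} thus depends neither on the quadratic form of the objective nor on knowing the noise. The constants in our proof are very large, and we make no practical claim for the simulator. The result also says nothing about cumulative regret, since many marks of the ruler are poor points.

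\medskip\noindent\textbf{Future work.} Our constant deteriorates as the gap in (H3) shrinks, and we do not know whether a constant overhead holds uniformly over nearly flat functions. It also remains to find the least smoothness of the link that allows a constant overhead, and the true dependence on $\Lambda$.

\end{document}
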